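\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\overline{z}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for second-order multi-agent optimization over unbalanced networks with unbounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mo, Hu, Yu and Ren proposed an algorithm by which second-order agents on an unbalanced digraph minimize a sum of convex functions whose gradients may grow arbitrarily fast. We give a short, self-contained proof of their convergence theorem. It rests on one inequality for the network average, which contains no gradient norm. Applied at the origin, this inequality bounds the states. Applied at a minimizer, it shows that they converge. The spectral property of the system matrix, previously obtained from eigenvalue perturbation theory, follows from a compactness argument. The proof covers exactly those values of the sampling time and the coupling gain for which the conclusion is true.
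\end{abstract}

\end{frontmatter}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private functions by exchanging information with neighbors. The subgradient method of Nedi\'c and Ozdaglar \cite{NO09} does this with doubly stochastic weights and bounded subgradients. For unbalanced digraphs, Nedi\'c and Olshevsky \cite{NO15} combined it with push-sum, and Xi, Wu and Khan \cite{XWK} combined it with the surplus consensus scheme of Cai and Ishii \cite{CI}. Both works keep the bound on the subgradients. On balanced networks, Lin, Ren, Yang and Gui \cite{LRYG} dispensed with such a bound by letting an agent discard a gradient that is too large. More recent work on unbounded gradients concerns other algorithms and other hypotheses, such as generalized smoothness \cite{BW}, or strong convexity and polynomial growth on an undirected graph \cite{WYD}.

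Mo, Hu, Yu and Ren \cite{MHYR} brought together the surplus scheme, a gradient switch and double-integrator dynamics. Their main theorem says that, on a strongly connected digraph, the agents agree on a minimizer of the team objective. The only proof of it that we know is theirs. It imports a matrix estimate from \cite{XWK,CI}, uses a Lyapunov function of maximum type for boundedness, expands the squared consensus error term by term, and ends with a case analysis on nested neighborhoods of the optimal set. The central difficulty is boundedness. The system matrix has negative entries, so its rows do not form convex combinations, and the usual bound on the error in the average dynamics presupposes bounded gradients.

This paper gives a simpler proof of that theorem, using only the three textbook facts stated in Section 2. It differs from the earlier arguments in three respects.

First, compared with \cite{MHYR}, boundedness and optimality come from the same inequality, (\ref{key}) below. We expand the squared distance about the \emph{new} average, as is customary for proximal methods \cite{Guler}, and we move each agent's consensus error into the point with which that agent is compared. No gradient norm remains, and boundedness takes a few lines. That coercivity should confine the iterates to a ball is an idea from \cite{LRYG,MHYR}; here it is applied to the average alone.

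Second, compared with \cite{CI,XWK}, the matrix estimate is proved without the perturbation theory of multiple eigenvalues. We take a limit of eigenvectors and read off one scalar identity.

Third, the term-by-term estimates and the case analysis of \cite{MHYR} are replaced by two standard tools: the response of a stable linear system to a decaying input (compare \cite{RNV}), and the quasi-Fej\'er argument used, for example, in \cite{NO15}. The resulting proof also avoids two unjustified steps in \cite{MHYR}; see Remark \ref{gaps}.

\section{Preliminaries and Problem Statement}

The agents are the nodes $V=\{1,\dots,n\}$ of a digraph without loops. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. The Laplacian $L$ has entries $L_{ii}=\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$. Thus $L\one=0$, where $\one\in\R^n$ is the column of ones. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\rho(\cdot)$ for the spectral radius.

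Agent $i$ has position $r_i$, velocity $q_i$ and input $u_i$ in $\R^s$. With sampling time $T>0$, it obeys
\begin{equation}\label{plant}
r_i(k+1)=r_i(k)+Tq_i(k),\qquad q_i(k+1)=q_i(k)+Tu_i(k).
\end{equation}
It knows one differentiable convex function $f_i:\R^s\to\R$. The task is to steer all positions to a common point of the set $X$ of minimizers of $f=\sum_{i=1}^n f_i$.

We use the following facts.

\begin{itemize}
\item[(F1)] (Perron--Frobenius \cite[Sections 8.4 and 8.5]{HJ}.) Let $P$ be an irreducible row- or column-stochastic matrix with positive diagonal. Then $1$ is a simple eigenvalue of $P$, with entrywise positive left and right eigenvectors, and all other eigenvalues have modulus less than $1$.

\item[(F2)] Let $\xi(k+1)=Q\xi(k)+\eta(k)$ with $\rho(Q)<1$. If $\eta(k)\to0$, then $\xi(k)\to0$. If $\eta$ is square summable, so is $\xi$. Indeed,
\[
\xi(k)=Q^k\xi(0)+\sum_{l<k}Q^{k-1-l}\eta(l),
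\]
the norms $\|Q^k\|$ decay geometrically, and convolution with a summable sequence preserves both properties.

\item[(F3)] (\cite[Theorem 10.4 and Corollary 8.7.1]{Rock}.) A convex function $g:\R^s\to\R$ is Lipschitz on every ball, so its gradients are bounded on bounded sets. If its set of minimizers is nonempty and bounded, then $g$ is coercive, that is, $g(p)\to\infty$ as $\|p\|\to\infty$.
\end{itemize}

\section{Algorithm Design}

We recall the algorithm of \cite{MHYR}. Let $B=[b_{ij}]$ be a column-stochastic matrix with positive diagonal such that, for $i\ne j$, $b_{ij}>0$ exactly when $a_{ij}>0$. Fix a small gain $\epsilon>0$ and stepsizes $\alpha_k>0$. Each agent keeps a surplus variable $y_i\in\R^s$. With $x_i=r_i+q_i$, the algorithm is
\begin{equation}\label{alg}
\begin{aligned}
u_i(k)&=-q_i(k)+\sum_j a_{ij}[x_j(k)-x_i(k)]+\epsilon y_i(k),\\
y_i(k+1)&=\sum_j b_{ij}y_j(k)-T\sum_j a_{ij}[x_j(k)-x_i(k)]\\
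&\qquad-\epsilon Ty_i(k)-\alpha_kTd_i(k),\\
w_i(k)&=x_i(k)+\sum_j b_{ij}y_j(k),\\
d_i(k)&=\begin{cases}\nabla f_i(w_i(k)),& i\in S_k,\\ 0,& i\notin S_k,\end{cases}
\end{aligned}
\end{equation}
where $S_k=\{i\in V:\|\nabla f_i(w_i(k))\|\le\alpha_k^{-1/4}\}$ is the set of agents that use their gradient at time $k$.

Let $Z(k)$ be the $2n\times s$ matrix with rows $x_1(k),\dots,x_n(k),y_1(k),\dots,y_n(k)$, and let $G(k)$ have rows $0,\dots,0,d_1(k),\dots,d_n(k)$. Substituting (\ref{alg}) into (\ref{plant}) gives, as in \cite{MHYR},
\begin{align}
r_i(k+1)&=(1-T)r_i(k)+Tx_i(k),\label{pos}\\
Z(k+1)&=MZ(k)-\alpha_kTG(k).\label{loop}
\end{align}
The system matrix and its intended limiting power are
\[
M=M_\epsilon=\begin{bmatrix}I-TL&\epsilon TI\\ TL&B-\epsilon TI\end{bmatrix},
\qquad
\Pi=\frac1n\begin{bmatrix}\one\one^\top&\one\one^\top\\0&0\end{bmatrix}.
\]
Since $L\one=0$ and every column of $M$ sums to $1$,
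\begin{equation}\label{proj}
M\Pi=\Pi M=\Pi^2=\Pi .
\end{equation}

The standing assumptions are those of \cite{MHYR}, except that the stepsizes need not be monotone.

\begin{assumption}\label{as1}
Each $f_i$ has a nonempty bounded set of minimizers.
\end{assumption}

\begin{remark}
By (F3), each $f_i$ is then coercive. Hence so is $f$, and $X$ is nonempty and compact. We write $f^*=\min f$.
\end{remark}

\begin{assumption}\label{as2}
The digraph is strongly connected.
\end{assumption}

\begin{assumption}\label{as3}
$\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

We call $\epsilon$ \emph{admissible} if $\rho(M_\epsilon-\Pi)<1$.

\begin{remark}\label{small}
In \cite{MHYR}, $\epsilon$ is taken sufficiently small, so that $M^k\to\Pi$ geometrically \cite[Lemma 1]{MHYR}. That property is equivalent to admissibility, because (\ref{proj}) gives $M^k-\Pi=(M-\Pi)^k$ for $k\ge1$.
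\end{remark}

The next lemma is due to Cai and Ishii \cite{CI}. The constant $\kappa$ in the proof is, up to sign and scaling, the eigenvalue derivative that they compute by perturbation theory.

\begin{lemma}\label{lem1}
Let Assumption \ref{as2} hold, and let $T\sum_ja_{ij}<1$ for all $i$. Then every sufficiently small $\epsilon>0$ is admissible.
\end{lemma}

\begin{proof}
Both $I-TL$ and $B$ satisfy the hypotheses of (F1). Choose positive vectors $\pi,v$ with $\pi^\top L=0$, $Bv=v$ and $\pi^\top\one=\one^\top v=1$.

Suppose the claim fails. Then there are positive $\epsilon_m\to0$ such that $M_{\epsilon_m}-\Pi$ has an eigenvalue $\lambda_m$ with $|\lambda_m|\ge1$. Let $\zeta_m=(\xi_m,\eta_m)\in\mathbf{C}^n\times\mathbf{C}^n$ be a unit eigenvector. Since $\Pi(M_{\epsilon_m}-\Pi)=0$, we have $\Pi\zeta_m=0$, and so $M_{\epsilon_m}\zeta_m=\lambda_m\zeta_m$. The $\lambda_m$ are bounded, so after passing to a subsequence, $\lambda_m\to\lambda$ and $\zeta_m\to\zeta=(\xi,\eta)\ne0$, where
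\[
\begin{bmatrix}I-TL&0\\ TL&B\end{bmatrix}\zeta=\lambda\zeta,\qquad
\one^\top(\xi+\eta)=0,\qquad|\lambda|\ge1 .
\]
This matrix is block triangular, so (F1) forces $\lambda=1$. The first block row now gives $\xi=c\one$ for a scalar $c$, and the second gives $B\eta=\eta$. Hence $\eta=-cnv$ and $c\neq0$.

Multiplying the first block row of $M_{\epsilon_m}\zeta_m=\lambda_m\zeta_m$ by $\pi^\top$ yields
\[
(\lambda_m-1)\,\pi^\top\xi_m=\epsilon_mT\,\pi^\top\eta_m .
\]
Here $\pi^\top\xi_m\to c$ and $\pi^\top\eta_m\to-cn\,\pi^\top v$. Thus $\lambda_m=1-\kappa\epsilon_m+o(\epsilon_m)$ with $\kappa=nT\pi^\top v>0$. So $|\lambda_m|<1$ for large $m$, a contradiction.
\end{proof}

\section{Convergence Analysis}

Following \cite{XWK}, we split the state into an average and a disagreement:
\[
\zb(k)=\frac1n\sum_{i=1}^n[x_i(k)+y_i(k)],\qquad \Delta(k)=(I-\Pi)Z(k).
\]
The rows of $\Delta(k)$ are the vectors $x_i(k)-\zb(k)$ and $y_i(k)$. Put $h_k=\alpha_kT/n$. By (\ref{loop}) and (\ref{proj}),
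\begin{align}
\zb(k+1)&=\zb(k)-h_k\sum_{i\in S_k}\nabla f_i(w_i(k)),\label{avg}\\
\Delta(k+1)&=(M-\Pi)\Delta(k)-\alpha_kT(I-\Pi)G(k).\label{dis}
\end{align}
We measure the error of agent $i$ from the new average:
\begin{equation}\label{err}
\begin{aligned}
e_i(k)&=w_i(k)-\zb(k+1)\\
&=[x_i(k)-\zb(k)]+\sum_jb_{ij}y_j(k)+h_k\sum_jd_j(k).
\end{aligned}
\end{equation}
Thus $e_i(k)$ is a fixed linear function of $\Delta(k)$ and $\alpha_kG(k)$.

Let $p\in\R^s$. From (\ref{avg}) and $\|a+b\|^2\ge\|a\|^2+2\langle b,a\rangle$ we get
\[
\|\zb(k)-p\|^2\ge\|\zb(k+1)-p\|^2+2h_k\sum_{i\in S_k}\big\langle\nabla f_i(w_i(k)),\,\zb(k+1)-p\big\rangle .
\]
Since $\zb(k+1)-p=w_i(k)-(p+e_i(k))$, the convexity of $f_i$ gives
\begin{equation}\label{key}
\|\zb(k+1)-p\|^2+2h_k\sum_{i\in S_k}\big[f_i(w_i(k))-f_i(p+e_i(k))\big]\le\|\zb(k)-p\|^2 .
\end{equation}
We use (\ref{key}) first with $p=0$ and then with $p\in X$.

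\begin{lemma}\label{lem2}
Let Assumptions \ref{as1} and \ref{as3} hold, and let $\epsilon$ be admissible. Then $\Delta(k)\to0$ and $e_i(k)\to0$, and the sequences $\zb(k)$ and $w_i(k)$ are bounded.
\end{lemma}

\begin{proof}
The switch ensures that $\|\alpha_kd_i(k)\|\le\alpha_k^{3/4}\to0$. Hence $\Delta(k)\to0$ by (\ref{dis}) and (F2), and $e_i(k)\to0$ by (\ref{err}).

In particular, $e_i(k)$ and $f_i(e_i(k))$ are bounded. Since each $f_i$ is coercive and $w_i(k)=\zb(k+1)+e_i(k)$, there is an $R$ such that, for all $i$ and $k$,
\[
\|\zb(k+1)\|>R\quad\Longrightarrow\quad f_i(w_i(k))\ge f_i(e_i(k)).
\]
In that case every term of the sum in (\ref{key}) with $p=0$ is nonnegative, whatever $S_k$ is. Therefore $\|\zb(k+1)\|\le\max\{R,\|\zb(k)\|\}$ for all $k$. So $\zb(k)$ is bounded, and with it $w_i(k)$.
\end{proof}

\begin{theorem}\label{main}
Apply algorithm (\ref{alg}) to the network (\ref{plant}) from any initial state. Let Assumptions \ref{as1} and \ref{as3} hold, and let $\epsilon$ be admissible. Then there is an $x^*\in X$ such that $x_i(k)\to x^*$ and $y_i(k)\to0$ for all $i$. If $T<2$, then also
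\[
r_i(k)\to x^*,\qquad q_i(k)\to0\qquad\text{for all }i\in V .
\]
In particular, these conclusions hold for every sufficiently small $\epsilon>0$ when Assumptions \ref{as1}--\ref{as3} hold and $\frac1T-\sum_ja_{ij}>0$ for all $i$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem2} and (F3), the gradients $\nabla f_i(w_i(k))$ are bounded. Hence $S_k=V$ for all $k$ from some $k_0$ on, and $\alpha_kG(k)$ is square summable. By (\ref{dis}), (F2) and (\ref{err}), so are $\Delta(k)$ and $e_i(k)$. The Cauchy--Schwarz inequality then shows that $\beta_k=h_k\sum_i\|e_i(k)\|$ is summable.

Let $D$ be a common Lipschitz constant of the $f_i$ on a ball that contains all the points $\zb(k)$, $w_i(k)$, $p$ and $p+e_i(k)$ with $p\in X$. In (\ref{key}), replace $w_i(k)$ by $\zb(k+1)$ and $p+e_i(k)$ by $p$. Each replacement changes the value of $f_i$ by at most $D\|e_i(k)\|$. So, for $p\in X$ and $k\ge k_0$,
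\begin{equation}\label{fejer}
\|\zb(k+1)-p\|^2+2h_k\big[f(\zb(k+1))-f^*\big]\le\|\zb(k)-p\|^2+4D\beta_k .
\end{equation}
Summing gives $\sum_kh_k[f(\zb(k+1))-f^*]<\infty$. Since $\sum_kh_k=\infty$, we have $\liminf_kf(\zb(k))=f^*$. As $\zb(k)$ is bounded, some subsequence $\zb(k_m)$, with $k_m\ge k_0$, converges to a point $x^*\in X$. Summing (\ref{fejer}) from $k_m$ with $p=x^*$ gives
\[
\sup_{k\ge k_m}\|\zb(k)-x^*\|^2\le\|\zb(k_m)-x^*\|^2+4D\sum_{l\ge k_m}\beta_l .
\]
The right side tends to $0$ as $m\to\infty$, so $\zb(k)\to x^*$. Since $\Delta(k)\to0$, we obtain $x_i(k)\to x^*$ and $y_i(k)\to0$.

Finally, (\ref{pos}) reads
\[
r_i(k+1)-x^*=(1-T)[r_i(k)-x^*]+T[x_i(k)-x^*].
\]
If $T<2$, then (F2) gives $r_i(k)\to x^*$, and so $q_i(k)=x_i(k)-r_i(k)\to0$. The last assertion of the theorem follows from Lemma \ref{lem1}.
\end{proof}

\begin{remark}[No parameter value is lost]\label{sharp}
Theorem 1 of \cite{MHYR} does not list the condition $T<2$, although its proof uses $(1-T)^k\to0$. It also relies on admissibility (Remark \ref{small}). Both conditions are necessary for the conclusions to hold for all objectives and initial states. To see this, take $s=1$ and $f_i(p)=\max\{|p|-1,0\}^2$ for all $i$.

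Suppose $T\ge2$. Start from distinct positions, with $q_i(0)=-r_i(0)$ and $y_i(0)=0$. Then $Z(k)=0$ and $r_i(k)=(1-T)^kr_i(0)$ for all $k$, so the positions do not reach consensus.

Suppose $\epsilon$ is not admissible. As in Lemma \ref{lem1}, there is a $\zeta\ne0$ with $\Pi\zeta=0$, $M\zeta=\lambda\zeta$ and $|\lambda|\ge1$. If $|\lambda|=1$ and $\zeta$ is scaled to be small, the real and imaginary parts of $\lambda^k\zeta$ both solve (\ref{loop}), because all gradients vanish along them. For at least one of the two, $\Delta(k)=Z(k)$ does not tend to $0$. If $|\lambda|>1$, take $\ell\ne0$ with $\ell^\top M=\lambda\ell^\top$. Since $\|\alpha_kd_i(k)\|\le\alpha_k^{3/4}$, there is a $C$, independent of the initial state, with
\[
|\ell^\top Z(k+1)|\ge|\lambda|\,|\ell^\top Z(k)|-C .
\]
Hence $Z(k)$ is unbounded whenever $|\ell^\top Z(0)|>C/(|\lambda|-1)$.

We did not need the further hypothesis $\epsilon<\frac1T-\sum_ja_{ij}$ of \cite{MHYR}, and it cannot replace the smallness of $\epsilon$. It holds for $n=2$, $T=1$, $a_{12}=a_{21}=\frac14$, $b_{12}=b_{21}=\frac78$ and $\epsilon=\frac12$. But then $M$ acts on vectors $(\xi,-\xi,\eta,-\eta)$ through the symmetric matrix
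$\left[\begin{smallmatrix}1/2&1/2\\1/2&-5/4\end{smallmatrix}\right]$,
which has an eigenvalue below $-1$.
\end{remark}

\begin{remark}[Comparison with the original proof]\label{gaps}
Two steps in the arXiv text \cite{MHYR} are not justified as written. With $\theta_j=x_j+y_j$, one has
\[
w_i=(1-b_{ii})x_i+\sum_jb_{ij}\theta_j-\sum_{j\ne i}b_{ij}x_j .
\]
The proof of \cite[Lemma 2]{MHYR} takes the last sum with a plus sign and estimates the result as a convex combination. Later, the existence of a limit $x^*$ is inferred from $r_i-r_j\to0$ and $q_i\to0$, which do not exclude a slow common drift. Lemma \ref{lem2} and inequality (\ref{fejer}) above supply these two conclusions.
\end{remark}

\section{Conclusions}

We have given a short proof of the convergence theorem of Mo, Hu, Yu and Ren, valid on the whole parameter range where the theorem is true. The gradient switch alone drives the disagreement to zero, before anything is known about the size of the states. After that, the single inequality (\ref{key}) first bounds the average and then makes it converge to a minimizer. The positions follow the average through a stable linear filter.

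\end{document}
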